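# Nested subgroups restore oracle rates in nonparametric heterogeneity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hierarchical heterogeneity analysis, the effects of one type of features define subgroups, and the effects of a second type split them further. We ask what such a hierarchy gains statistically and whether it can be checked. Our model is additive in the two types, with one response per subject and nonparametric effects, membership weights, and errors. We assume bounded effects and weights, membership odds that factor across the types, overlap between the types, and effects that are nonparallel on some region. Under the hierarchy and a common error law, the subgroup effects can be estimated as fast as the ordinary regression of $e^{\mathrm ity}$ on the features, however they cross or merge elsewhere. If the types are independent within subgroups, a spectral estimator attains the oracle rate $n^{-s/(2s+q)}$ for $s$-smooth effects and weights in $q$ variables, with no smoothness required of the second type. The cause is a rank condition that nesting guarantees. This condition is sharp: with constant weights and Gaussian errors, its failure limits the rate to $n^{-s/(4s+q)}$ near merging effects. When membership at each level depends only on that level's features, and the regression can be estimated at a known rate, the method also decides consistently whether the hierarchy holds, is violated, or is redundant.

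**KEYWORDS** characteristic function, hierarchy, mixture of experts, oracle rate, supervised heterogeneity analysis

## 1 | INTRODUCTION

Patients with the same diagnosis can differ in how their outcomes depend on measured features, and these differences may exist at several resolutions. Ren et al. (2021) formalized this for two types of histopathological imaging features. The coefficients of the first type define subgroups, and those of the second type define sub-subgroups nested within them. They fit a linear model by extending the penalized fusion of Ma and Huang (2017).

Their work raises two questions. The first is what the hierarchy is worth. In their error bound, it enters only through the number of parameters. The second, which they pose as a future direction, is whether data can show that the hierarchy is violated or unnecessary. Both questions should be answered without assuming linear effects or Gaussian errors, since a departure from either can be mistaken for extra subgroups.

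Without those assumptions, the main obstacle is that regression curves meet. Where they do, the response no longer distinguishes the subgroups, and the slow rates of merging mixtures appear (Chen, 1995; Heinrich and Kahn, 2018). Huang et al. (2013) treat Gaussian errors and transversal curves, with asymptotics at a fixed covariate value. Kitamura and Laage (2018) identify mixtures with unknown errors through nonparallel regression functions and construct an estimator with a polynomial rate. Aragam and Yang (2023) prove uniform consistency for intersecting curves, assuming a known number of components, distinct constant weights, and a point of separation. For linear models, Cao et al. (2026) give a polynomial-time learner under Gaussian features and errors, and Cytrynbaum (2020) gives each block of covariates its own latent label using panel data. To our knowledge, no earlier result attains the oracle rate for nonparametric curves that may merge. By *oracle rate* we mean the rate available when memberships are observed.

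Our starting point is that, under the hierarchy, the number of subgroups is the rank of a kernel in the two types of features. Rank arguments are known for mixtures with several conditionally independent measurements (Kasahara and Shimotsu, 2014; Kwon and Mbakop, 2021). In that setting, two measurements do not identify the components, whereas three do (Hall and Zhou, 2003; Allman et al., 2009). Here there is a single response, and the features may be independent of the memberships. An identity between frequencies takes the place of the third measurement.

This study makes three contributions under the conditions of Section 2. First, nesting removes the cost of merging curves: the subgroup effects inherit the rate of an ordinary regression, even with unknown errors and feature-dependent memberships (Theorems 1 and 3). Second, for a class of designs that includes constant weights, we count both levels and decide whether they are nested (Theorem 2). Third, for constant weights and Gaussian errors, we determine exactly which tables of subgroup proportions permit the oracle rate near merging curves (Theorem 4).

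## 2 | METHODS

We observe $n$ independent copies of $(y,x,z)$, where $x$ and $z$ are the Type 1 and Type 2 features. Each subject has hidden labels $S\in\{1,\dots,K_1\}$ and $T\in\{1,\dots,K_2\}$, and

$$y=f_S(x)+g_T(z)+\epsilon. \tag{2.1}$$

Given $S=k$, the error is independent of $(x,z,T)$ and has an unknown characteristic function $\varphi_k$. With respect to probability measures $\mu$ and $\nu$ on the two feature spaces, $(x,z,S=k,T=l)$ has density

$$\omega(x,z)\,v_k(x)\,w_{kl}(z). \tag{2.2}$$

Thus the membership probabilities are proportional to $v_k(x)w_{kl}(z)$, and $\omega$ allows the features to be dependent. This is a nonparametric relative of the hierarchical mixture of experts (Jordan and Jacobs, 1994).

Let $\mathcal N_k=\{l:w_{kl}\not\equiv0\}$ and $L_k=|\mathcal N_k|$. These sets are nonempty and cover $\{1,\dots,K_2\}$. The structure is *nested* if they are disjoint, which is the hierarchy of Ren et al. (2021). A nested structure is *redundant* if $K_2=K_1$.

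Two designs receive special attention.

* **Design 1.** The function $\omega$ is known. In particular, $\omega\equiv1$ when $x$ and $(z,T)$ are independent given $S$.
* **Design 2.** The function $\omega$ is unknown, but $\sum_kv_k=\sum_lw_{kl}=1$. The subgroup is then drawn using $x$, and the sub-subgroup using $z$. This includes memberships independent of the features.

Call functions *nonparallel on a set* if, on that set, every level set of every pairwise difference is null. We assume the following, with $M$ and $c_0$ known.

**Condition 1.** The functions $|f_k|$, $|g_l|$, $\sum_kv_k$, and $\sum_lw_{kl}$ are at most $M$, and $\omega\ge c_0>0$.

**Condition 2.** On some set $B$ with $\mu(B)>0$, the $f_k$ are nonparallel and all $v_k$ are positive. On some set $B'$ with $\nu(B')>0$, the $g_l$ are nonparallel and $w_{kl}>0$ for all $l\in\mathcal N_k$.

**Condition 3.** For a chosen $t_0\le1/(2M)$, each $\varphi_k$ is nonzero almost everywhere on $(0,t_0)$.

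The sets $B$ and $B'$ are unknown and may be small. Continuously differentiable effects of continuous features are nonparallel near any point where their gradients are distinct. Condition 3 holds for every error law when $t_0$ is small, and for every $t_0\le 1/(2M)$ when the errors are sub-Gaussian.

### 2.1 | Spectral estimation

Define

$$\alpha_k(t,x)=v_k(x)e^{\mathrm itf_k(x)},\qquad \chi_k(t,z)=\sum_lw_{kl}(z)e^{\mathrm itg_l(z)},$$

$$A_t(x,z)=\sum_{k=1}^{K_1}\varphi_k(t)\,\alpha_k(t,x)\,\chi_k(t,z). \tag{2.3}$$

The regression function $\Phi_t=\mathrm E(e^{\mathrm ity}\mid x,z)$ equals $A_t/A_0$, and equals $A_t$ in Design 2. Let $R$ be the largest dimension, over $t$, of the span of $\chi_1(t,\cdot),\dots,\chi_{K_1}(t,\cdot)$ in $L^2(\nu)$. We call $R=K_1$ the *rank condition*.

Let $\bar K\ge2$ be an upper bound on $K_1$ and $K_2$. Draw $\xi_1,\dots,\xi_{\bar K},\zeta_1,\dots,\zeta_{\bar K}$ independently and uniformly from $(0,t_0/2)$, and set $\tau_{ij}=\xi_i+\zeta_j$. All results hold for almost every draw of the frequencies, which is fixed as $n$ grows. The measure $\mu$ is known, as is $\nu$ in Steps 0 and 4 below. Norms of functions are $L^2$ norms.

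Let $\Gamma$ be an injective linear map of norm at most one from $L^2(\nu)$ into a Hilbert space $\mathcal H$. It may be the identity. The method starts from $\mathcal H$-valued *pilot* estimates satisfying

$$\int\|\hat A_\tau(x)-\Gamma A_\tau(x,\cdot)\|_{\mathcal H}^2\,d\mu(x)=O_p(r_n^2),\qquad \tau\in\{\tau_{ij}\}, \tag{2.4}$$

where $1/n\le r_n\to0$. Section 2.3 constructs them. We truncate each pilot at $M^2$, pointwise if $\Gamma$ is the identity and in norm otherwise. This cannot increase its error. We regard $\hat A_\tau$ as the operator sending a linear functional $\ell$ on $\mathcal H$ to $\ell\{\hat A_\tau(\cdot)\}\in L^2(\mu)$. Choose $\lambda_n\to0$ with $r_n/\lambda_n\to0$.

**Step 1.** Let $\hat R$ be the number of singular values of $\hat A_{\tau_{11}}$ above $\lambda_n$. For $i,j\le2$, let $\hat u_{ij}(x)$ be the vector of the $\hat R$ leading left singular functions of $\hat A_{\tau_{ij}}$.

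**Step 2.** On pairs of complex $\hat R\times\hat R$ matrices, define

$$\hat{\mathcal L}(G,H)=\hat u_{11}^\top G\hat u_{22}-\hat u_{12}^\top H\hat u_{21}\in L^2(\mu).$$

Let $\hat{\mathcal K}$ be the span of its right singular vectors with singular values at most $\lambda_n$. If $\dim\hat{\mathcal K}\ne\hat R$, report that the hierarchy is violated and stop. Otherwise set $\hat K_1=\hat R$.

**Step 3.** Project two independent standard complex Gaussian pairs onto $\hat{\mathcal K}$, and call their first components $G_1$ and $G_2$. For each unit eigenvector $\eta_k$ of $G_1G_2^{-1}$, set

$$\hat a_k=\eta_k^\top\hat u_{11},\qquad \hat v_k=|\hat a_k|,\qquad \hat f_k=\frac1{\tau_{11}}\operatorname{Arg}\frac{\hat a_k}{\int\hat a_k\,d\mu}.$$

**Step 4** (when $\Gamma$ is the identity). Regress $\hat A_\tau(\cdot,z)$ on the functions $\hat v_ke^{\mathrm i\tau\hat f_k}$ in $L^2(\mu)$, obtaining coefficients $\hat\chi_k(\tau,z)$. Consider a list $(k_1,\dots,k_d)$ of subgroups, with repetitions allowed and $d\le\bar K$. Call it *free* if the $d!$ functions

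$$\prod_{i=1}^d\hat\chi_{k_i}(\tau_{i\sigma(i)},\cdot),\qquad \sigma\text{ a permutation of }\{1,\dots,d\}, \tag{2.5}$$

have a Gram matrix in $L^2(\nu)$ whose eigenvalues all exceed $\lambda_n^2$. Let $\hat K_2$ be the greatest length of a free list, and $\hat L_k$ the greatest length of a free list $(k,\dots,k)$. Report a nested structure exactly when $\hat K_2=\sum_k\hat L_k$.

**Rationale** Under the hierarchy, subgroup $k$ has its own signature $\chi_k$ in the Type 2 features. This signature does not depend on $x$, so it distinguishes subgroups even where their Type 1 effects coincide. Step 1 finds the span of the $\alpha_k$. The identity

$$\alpha_k(\tau_{11},x)\,\alpha_k(\tau_{22},x)=\alpha_k(\tau_{12},x)\,\alpha_k(\tau_{21},x)$$

then singles out the correct basis. Linearizing a quadratic constraint in this way follows van der Veen and Paulraj (1996) and De Lathauwer (2006), and Step 3 is the diagonalization of Leurgans et al. (1993). Step 4 combines moment determinants (Lindsay, 1989) with the link between determinants and matchings (Edmonds, 1967). We test whether the *terms* of a determinant are linearly dependent, because that property is unaffected by the unknown factors $\varphi_k(\tau_{ij})$.

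### 2.2 | Statistical properties

**Theorem 1.** *Suppose that Conditions 1–3 and (2.4) hold.*

(1) *(Rank) $\mathrm{pr}(\hat R=R)\to1$. Every nested structure has $R=K_1$. If the $w_{kl}$ are constants, then $R$ is the rank of the matrix $(w_{kl})$.*

(2) *(Number of subgroups) With probability tending to one, Step 2 returns $\hat K_1=K_1$ if $R=K_1$, and stops if $R<K_1$.*

(3) *(Rate of convergence) If $R=K_1$, then after relabeling there are constants $c_k$ such that*

$$\max_k\|v_k(\hat f_k-f_k-c_k)\|+\max_k\big\|\hat v_k-v_k/\|v_k\|\big\|=O_p(r_n).$$

*This bound is uniform over all changes to the $f_k$ outside $B$ that respect Condition 1, provided that (2.4) is uniform.*

The constants $c_k$ are unavoidable, since the errors have unknown locations. The weight $v_k$ can be dropped if it is bounded away from zero.

**Theorem 2.** *Suppose that Conditions 1–3 and (2.4) hold, with $\Gamma$ the identity. The following hold with probability tending to one.*

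(1) *(Checking the hierarchy) The method reports a nested structure if and only if the structure is nested.*

(2) *(Number of sub-subgroups) If $R=K_1$, then $\hat K_2=K_2$ and $\hat L_k=L_k$ for all $k$. The free lists also determine $\mathcal N_1,\dots,\mathcal N_{K_1}$ up to relabeling.*

In particular, redundancy is detected by $\hat K_2=\hat K_1$ together with a report of nesting.

Outside Designs 1 and 2, regression estimates only $A_t/A_0$, which need not have low rank. Suppose that $A_0\ge c_0$. We remove the denominator by a preliminary step, analogous to depth recovery in projective factorization (Sturm and Triggs, 1996).

**Step 0.** Draw a set $\mathcal T$ of $(\bar K+1)!$ further independent uniform frequencies in $(0,t_0)$. Take regression estimates with $|\hat\Phi_t|\le1$. For a function $N(x,z)$ with values in $[c_0,M^2]$, let $\Delta_K(N)$ be the largest, over $t\in\mathcal T$, of the $L^2(\mu\otimes\nu)$ distances from $N\hat\Phi_t$ to the kernels of rank at most $K$. Take the least $K$ with $\inf_N\Delta_K(N)\le\lambda_n$, and let $\hat N$ attain this infimum within $1/n$. Use the pilots $\hat A_\tau=\hat N\hat\Phi_\tau$.

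**Theorem 3.** *Suppose that Conditions 1–3 hold, $A_0\ge c_0$, the structure is nested, and the error law is common to all subgroups. Suppose that $\|\hat\Phi_t-\Phi_t\|=O_p(r_n)$ at every frequency used. Then Steps 0–4 recover $K_1$, $K_2$, and all $L_k$ with probability tending to one, and, after relabeling and for some constants $c_k$,*

$$\max_k\|v_k(\hat f_k-f_k-c_k)\|=O_p(r_n).$$

Any method for regressing $\cos(ty)$ and $\sin(ty)$ on the features therefore yields the subgroup effects at its own rate. Proofs are given in the Supporting Information.

### 2.3 | Computation

In Design 1, let $\mu$ be uniform on $[0,1]^q$ and let $z\in\mathbb R^p$. Let $\psi(z)$ be the feature map of the kernel $\exp(-\|z-z'\|^2/2)$, and set $\Gamma\chi=\int\chi\psi\,d\nu$. Let $\Pi_h$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $s$ on a grid of side $h\asymp n^{-1/(2s+q)}$. Use

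$$\hat A_t(x)=\frac1n\sum_{i=1}^n\Pi_h(x,x_i)\frac{e^{\mathrm ity_i}}{\omega(x_i,z_i)}\,\psi(z_i). \tag{2.6}$$

For fixed $K_1$, Steps 1–3 then take $O(n^3)$ operations, apart from $q$-dimensional integrals of explicit functions. They need no initial values.

**Corollary 1.** *Suppose that Conditions 1–3 hold, $\mu$ is uniform on $[0,1]^q$, and the $f_k$ and $v_k$ lie in a Hölder ball of order $s$.*

(1) *(Oracle rate) In Design 1, the pilot (2.6) gives Theorem 1 with $r_n=n^{-s/(2s+q)}$. This holds for every fixed $p$, and the $g_l$ and $w_{kl}$ need no smoothness.*

(2) *(Unknown design) Suppose also that $\nu$ is uniform on $[0,1]^p$, the $g_l$ and $w_{kl}$ lie in a Hölder ball of order $s'$, and both balls are known. Least squares over a finite net gives Theorems 1 and 2 in Design 2, and Theorem 3 under its assumptions, with*

$$r_n=n^{-s/(2s+q)}+n^{-s'/(2s'+p)}.$$

With observed memberships and Gaussian errors, these are the optimal rates for $f_k$ and for $f_k+g_l$, respectively (Stone, 1982). We claim no computational efficiency for the net or for Step 0, and the cost of Step 4 grows factorially in $\bar K$.

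## 3 | ADDITIONAL EXPLORATION

### 3.1 | Violation of the hierarchy

Nesting is sufficient for the rank condition. We now show that the rank condition is the exact boundary for the oracle rate.

Let $x$ be uniform on $[0,1]^q$, let $z\in\mathbb R^p$, and let $\epsilon\sim N(0,1)$. Let $x$, $z$, $(S,T)$, and $\epsilon$ be independent, and write $W_{kl}=\mathrm{pr}(S=k,T=l)$. Fix bounded effects $f_k^\circ$ and $g_l$ satisfying Condition 2. Suppose that the $f_k^\circ$ are Hölder of order $s$ and coincide on a cube $Q$ disjoint from $B$.

Let $Q'$ be the concentric cube of half the side. Let $\mathcal F$ contain all $f$ for which each $f_k-f_k^\circ$ is supported in $Q'$ and lies in the unit Hölder ball of order $s$. Take $M$ large enough for all of $\mathcal F$. Let $d(\hat f,f)$ be the minimum of $\max_k\|\hat f_k-f_k-c_k\|$ over relabelings and constants.

**Theorem 4.** *In this setting, the following hold for every table $W$ without zero rows or columns.*

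(1) *(Full rank) If $\operatorname{rank}W=K_1$, Steps 1–3 with (2.6) give $d(\hat f,f)=O_p\{n^{-s/(2s+q)}\}$ uniformly over $\mathcal F$.*

(2) *(Deficient rank) If $\operatorname{rank}W<K_1$, then for some $c>0$ and all large $n$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm{pr}\{d(\hat f,f)\ge c\,n^{-s/(4s+q)}\}\ge\tfrac12.$$

*This holds even if $W$, the $g_l$, and the error law are known and $T$ is observed. It also holds for estimating the function $\max_kf_k-\min_kf_k$ in $L^2$, which does not depend on the labels.*

Ren et al. (2021, Section 3.1) simulate a violation with $\mathcal N_1=\{1,2\}$ and $\mathcal N_2=\{2,3\}$. Every table with that pattern has full row rank. Under our conditions, this violation is therefore detectable and leaves the Type 1 rate intact.

Exchanging $x$ and $z$ in Theorem 4 reveals an asymmetry. A nested table with $K_2>K_1$ has deficient column rank, so merging Type 2 effects cannot be estimated at their oracle rate. It is the rough structure that benefits from the refined one.

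### 3.2 | More than two types of features

**Corollary 2.** *Let $y=\sum_{j=1}^Jf_{j,S_j}(x_j)+\epsilon$, where $J\ge 2$ and the label vector, the feature vector, and $\epsilon$ are independent. Suppose that the label vector takes at most $\bar K$ values, the feature density is bounded below on $\prod_j[0,1]^{q_j}$, and Condition 3 holds with $M$ bounding all partial sums of effects. Suppose that the effects of each type lie in a known Hölder ball of order $s$ and are nonparallel on a set of positive measure. If $S_j$ is determined by the other labels, the effects of type $j$ can be estimated, up to relabeling and constants, at rate $n^{-s/(2s+\max_iq_i)}$.*

This covers every level but the last in a hierarchy of any depth. It also gives the univariate rate for every component function of such a mixture of additive models, provided that any two classes differ in at least two coordinates.

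## 4 | DISCUSSION

Beyond reducing the number of parameters, the hierarchy guarantees a rank condition that improves the exponent of the estimation rate and makes the subgroup effects accessible by linear algebra.

The results have limits. The numbers of subgroups are fixed, and the constants depend on the model. Type 2 effects are counted but not estimated, except through Corollary 2. We do not recover individual memberships: with Gaussian errors and random memberships, even the Bayes rule misclassifies a positive fraction of subjects. Theorem 2 gives a consistent decision without a calibrated $p$-value, and we have not extended its first part beyond the designs that supply a pilot satisfying (2.4). For tables of deficient rank we prove only a lower bound. Finite-sample performance remains to be studied.

## SUPPORTING INFORMATION

Write $K=K_1$. Constants may depend on the model and the frequencies. A matrix is *well conditioned* if its singular values lie between two positive constants. We use two standard facts (Stewart and Sun, 1990).

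* A perturbation of norm $\delta$ moves each singular value by at most $\delta$.
* Let $P$ be well conditioned, and let $D$ be diagonal with bounded entries at mutual distance at least $\gamma$. For small $\delta$, a perturbation of $PDP^{-1}$ of norm $\delta$ has simple eigenvalues. Its unit eigenvectors are within $C\delta/\gamma$ of the normalized columns of $P$, up to order and phase.

### A | An independence lemma

Call $m$ functions *strongly independent* on $B$ if every nontrivial linear combination is nonzero almost everywhere on $B$. Equivalently, their matrix of values at $m$ independent draws from $\mu(\cdot\mid B)$ is almost surely nonsingular. One direction follows by induction, expanding the determinant along its last row. For the other, all draws fall in any given set of positive measure with positive probability.

**Lemma 1.** *Let $h_1,\dots,h_J$ be nonparallel on $B$, and let $\Theta\subset\{1,\dots,J\}^d$. For $\theta\in\Theta$, let $p_\theta$ be a measurable function that does not vanish on $B$. For almost every $t\in\mathbb R^d$, the functions*

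$$p_\theta\exp\Big(\mathrm i\sum_{r=1}^dt_rh_{\theta_r}\Big),\qquad\theta\in\Theta,$$

*are strongly independent on $B$.*

*Proof.* Let $m=|\Theta|$ and $H_\theta=(h_{\theta_1},\dots,h_{\theta_d})$. At independent draws $X_1,\dots,X_m$, the determinant is

$$\sum_\beta\pm\prod_{a=1}^mp_{\beta(a)}(X_a)\,\exp\Big\{\mathrm it^\top\sum_{a=1}^mH_{\beta(a)}(X_a)\Big\},$$

where $\beta$ ranges over the bijections from $\{1,\dots,m\}$ to $\Theta$. Two different bijections differ at some point $a$ and coordinate $r$. Given the other draws, the difference of their $r$th frequency coordinates has no atoms.

Almost surely, then, the frequency vectors are distinct and the coefficients are nonzero. The determinant is thus a nonzero real-analytic function of $t$, and its zero set is null. Fubini's theorem completes the proof. ∎

### B | Proof of Theorem 1

*Rank.* The Gram matrix of the $\chi_k(t,\cdot)$ is analytic in $t$, so it has rank $R$ almost everywhere. By Lemma 1, for almost every $t$ the $\alpha_k(t,\cdot)$ are independent and no $\chi_k(t,\cdot)$ is zero.

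If the structure is nested, each $l$ belongs to one $\mathcal N_k$. The $K_2$ functions $w_{kl}e^{\mathrm itg_l}$ are independent, and different $\chi_k$ use disjoint sets of them. Hence $R=K$. If the $w_{kl}$ are constants, independence of the $e^{\mathrm itg_l}$ gives $R=\operatorname{rank}(w_{kl})$.

Write $\alpha_{ij}=(\alpha_k(\tau_{ij},\cdot))_{k\le K}$. Since $\Gamma$ is injective and $\varphi_k(\tau_{ij})\ne0$, the true operator at $\tau_{ij}$ has range $\{c^\top\alpha_{ij}:c\in\mathcal C_{ij}\}$. Here $\mathcal C_{ij}\subset\mathbb C^K$ is a subspace of dimension $R$ on which no coordinate vanishes identically.

Let $\delta=O_p(r_n)$ be the largest pilot error in the norm of (2.4). It bounds the errors in operator norm, so $\mathrm{pr}(\hat R=R)\to1$. This proves (1).

*The kernel.* Define

$$\Lambda(X,Y)=\alpha_{11}^\top X\alpha_{22}-\alpha_{12}^\top Y\alpha_{21}.$$

Apply Lemma 1 with $t=(\xi_1,\xi_2,\zeta_1,\zeta_2)$ and weights $v_jv_k$. The function multiplying $X_{jk}$ has index $(j,k,j,k)$, and that multiplying $Y_{jk}$ has index $(j,k,k,j)$. Indices coincide only for $X_{kk}$ and $Y_{kk}$, so the $2K^2-K$ distinct functions are independent. Therefore

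$$\Lambda(X,Y)=0\iff X=Y\text{ and }X\text{ is diagonal}. \tag{B.1}$$

Restrict $\Lambda$ to $(\mathcal C_{11}\otimes\mathcal C_{22})\times(\mathcal C_{12}\otimes\mathcal C_{21})$. If $R=K$, its kernel has dimension $K$.

Suppose that $R<K$. A diagonal $X$ in this domain can have $X_{kk}\ne0$ only if the $k$th coordinate vector lies in $\mathcal C_{11}$. If $R$ coordinate vectors did so, they would span $\mathcal C_{11}$, and another coordinate would vanish on it. The kernel therefore has dimension less than $R$.

*Perturbation.* Work on the event that $\hat R=R$ and $\delta$ is small. Each entry of $\hat u_{ij}$ is the image under the pilot of a unit functional, divided by a singular value bounded away from zero. Define $u_{ij}$ by replacing the pilot with the true operator in this expression. Both vectors are uniformly bounded functions of $x$, and $\|u_{ij}-\hat u_{ij}\|\le C\delta$.

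The entries of $u_{ij}$ are thus a nearly orthonormal basis of the true range. Hence $u_{ij}=C_{ij}^\top\alpha_{ij}$ for a well-conditioned $K\times R$ matrix $C_{ij}$ with column space $\mathcal C_{ij}$. Define $\mathcal L$ as in Step 2 using the $u_{ij}$. Then $\|\hat{\mathcal L}-\mathcal L\|\le C\delta$ and

$$\mathcal L(G,H)=\Lambda(C_{11}GC_{22}^\top,\ C_{12}HC_{21}^\top).$$

So $\mathcal L$ is the fixed, restricted map $\Lambda$ composed with a well-conditioned isomorphism. Its nonzero singular values are bounded below. With probability tending to one, $\dim\hat{\mathcal K}=\dim\ker\mathcal L$, which proves (2).

On this event, every unit vector of $\hat{\mathcal K}$ has an image of norm $O(\delta)$ under $\mathcal L$. It is therefore within $O(\delta)$ of $\ker\mathcal L$. As the two spaces have equal dimension, their orthogonal projections differ by $O(\delta)$.

*Eigenvectors.* Let $R=K$ and $P=C_{11}^{-1}$. The $k$th column $P_k$ satisfies $P_k^\top u_{11}=\alpha_k(\tau_{11},\cdot)$. By (B.1), the first components of $\ker\mathcal L$ are the matrices $PDC_{22}^{-\top}$ with $D$ diagonal.

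Projecting the two Gaussian pairs onto $\ker\mathcal L$ gives matrices $D_1$ and $D_2$. Given the data, their diagonals are independent complex Gaussian vectors with well-conditioned covariances. For each $\varepsilon>0$ there is therefore a $\gamma>0$ such that, with probability at least $1-\varepsilon$, their diagonal entries have moduli in $[\gamma,1/\gamma]$ and those of $D_1D_2^{-1}$ are $\gamma$-separated. Consequently

$$G_1G_2^{-1}=PD_1D_2^{-1}P^{-1}+O_p(r_n),$$

and the eigenvector bound applies. Write $\tau=\tau_{11}$ and $\bar v_k=v_k/\|v_k\|$. After relabeling, there are phases $\vartheta_k$ with

$$\|\hat a_k-e^{\mathrm i\vartheta_k}\bar v_ke^{\mathrm i\tau f_k}\|=O_p(r_n).$$

Taking moduli gives the bound for $\hat v_k$.

*Arguments.* Since $|\tau f_k|\le1/2$, we have $\int\bar v_ke^{\mathrm i\tau f_k}d\mu=\rho_ke^{-\mathrm i\tau c_k}$, with $|\tau c_k|\le1/2$ and $\rho_k\ge\cos(1/2)\int\bar v_k\,d\mu>0$. Thus

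$$\Big\|\frac{\hat a_k}{\int\hat a_k\,d\mu}-\frac{\bar v_k}{\rho_k}e^{\mathrm i\tau(f_k+c_k)}\Big\|=O_p(r_n).$$

For $a\ge0$, $|\theta|\le1$, and any complex $u$,

$$a|\operatorname{Arg}u-\theta|\le9|u-ae^{\mathrm i\theta}|.$$

Indeed, if $|u-ae^{\mathrm i\theta}|\ge a/2$, bound the angular difference by $\pi+1$. Otherwise it is at most $\arcsin(|u-ae^{\mathrm i\theta}|/a)$, and the branch cut is not crossed. Applying this inequality pointwise gives the bound for $\hat f_k$.

*Uniformity.* When $R=K$, the constants above depend on the $f_k$ only through $M$ and lower bounds for the Gram matrices of the $\alpha_{ij}$ and of the $2K^2-K$ products. Each such matrix dominates the one obtained by integrating over $B$ alone. The latter is nonsingular by Lemma 1 and does not depend on values outside $B$. ∎

### C | Proof of Theorem 2

Call a list $(k_1,\dots,k_d)$ *matchable* if there are distinct $l_1,\dots,l_d$ with $l_i\in\mathcal N_{k_i}$. Let $P_\sigma=\prod_i\chi_{k_i}(\tau_{i\sigma(i)},\cdot)$.

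**Lemma 2.** *For almost every choice of frequencies, the $d!$ functions $P_\sigma$ are linearly independent if and only if the list is matchable.*

*Proof.* The matrix with entries $\chi_{k_i}(\xi_i+\zeta_j,z)$ equals $XY$, where

$$X_{il}=w_{k_il}(z)e^{\mathrm i\xi_ig_l(z)},\qquad Y_{lj}=e^{\mathrm i\zeta_jg_l(z)}.$$

If the list is not matchable, $X$ has no nonzero $d\times d$ minor. Hence $\sum_\sigma\operatorname{sgn}(\sigma)P_\sigma=\det(XY)=0$.

For the converse, expand $P_\sigma=\sum_\theta F_{\theta,\theta\circ\sigma^{-1}}$, where $\theta$ ranges over maps with $\theta(i)\in\mathcal N_{k_i}$, and

$$F_{\theta,\theta'}=\prod_iw_{k_i\theta(i)}\cdot\exp\Big(\mathrm i\sum_i\xi_ig_{\theta(i)}+\mathrm i\sum_j\zeta_jg_{\theta'(j)}\Big).$$

The $F_{\theta,\theta'}$ are independent by Lemma 1. If the list is matchable, some $\theta_0$ is injective. The function $F_{\theta_0,\theta_0\circ\sigma^{-1}}$ then occurs in $P_\sigma$ and in no other product. ∎

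If $R<K$, the structure is not nested, and Step 2 reports this with probability tending to one.

Suppose that $R=K$. By Theorem 1(3), $\hat v_ke^{\mathrm i\tau\hat f_k}$ is within $O_p(r_n)$ of $e^{\mathrm i\tau c_k}\alpha_k(\tau,\cdot)/\|v_k\|$. The latter functions are independent, so the two dual bases also differ by $O_p(r_n)$. It follows that $\sup_z|\hat\chi_k(\tau,z)|=O_p(1)$ and

$$\big\|\hat\chi_k(\tau,\cdot)-\|v_k\|e^{-\mathrm i\tau c_k}\varphi_k(\tau)\chi_k(\tau,\cdot)\big\|=O_p(r_n).$$

Each product (2.5) is thus within $O_p(r_n)$ of a fixed nonzero multiple of $P_\sigma$. By Lemma 2, the smallest Gram eigenvalue is $O_p(r_n^2)$ for an unmatchable list and has a positive limit for a matchable one. With probability tending to one, the free lists are exactly the matchable lists.

The longest matchable list with entries in a set $J$ has length $|\bigcup_{k\in J}\mathcal N_k|$. This gives $K_2$ and every $L_k$. By inclusion–exclusion, it also gives the number of labels $l$ that belong to exactly any prescribed collection of the $\mathcal N_k$. Finally, the $\mathcal N_k$ are disjoint exactly when $K_2=\sum_kL_k$. ∎

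### D | Proof of Theorem 3

The key is that only product rescalings preserve the rank at all frequencies.

**Lemma 3.** *Under the model assumptions of Theorem 3, for almost every $\mathcal T$ and every $C_0>1$, there are $\delta_0,C>0$ with the following property. Let $\theta(x,z)$ take values in $[1/C_0,C_0]$, and let the kernels $A'_t$ have rank at most $K'\le K$. If*

$$\delta:=\max_{t\in\mathcal T}\|A'_t-\theta A_t\|\le\delta_0,$$

*then $K'=K$, and $\|\theta-a(x)b(z)\|\le C\delta$ for some functions $a,b$ with values in $[1/C,C]$.*

*Proof.* Divide by the common nonzero factor $\varphi(t)$, so that $A_t=\alpha(t,x)^\top\chi(t,z)$. Since $|t(f_k+g_l)|\le1$,

$$|A_t|\ge A_0\cos1\ge c_0\cos1. \tag{D.1}$$

In particular, the vectors $\alpha(t,x)$ and $\chi(t,z)$ have norms bounded below.

*A generic grid.* Let $m=K^2+1$. Draw $x_1,\dots,x_m$ from $\mu(\cdot\mid B)$ and $z_1,\dots,z_m$ from $\nu(\cdot\mid B')$, all independently. Fix two frequencies $t_1,t_2\in\mathcal T$. The following hold almost surely.

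(a) For any $d$ rows and $d$ columns of the grid, form the vectors $P_\sigma=\{\prod_iA_t(x_i,z_{\sigma(i)})\}_{t\in\mathcal T}$. They are independent if $d=K$. If $d=K+1$, their only relation, up to scale, is $\sum_\sigma\operatorname{sgn}(\sigma)P_\sigma=0$.

(b) For $t=t_1,t_2$, the matrix $\{A_t(x_i,z_j)\}_{i,j\le K}$ is invertible.

(c) The $m\times K^2$ matrices with rows $\alpha(t_1,x_i)\otimes\alpha(t_2,x_i)$ and $\chi(t_1,z_j)\otimes\chi(t_2,z_j)$ have full column rank.

Properties (b) and (c) follow from strong independence in Lemma 1. On the $z$ side, nesting ensures that different $\chi_k$, and different products $\chi_k(t_1,\cdot)\chi_{k'}(t_2,\cdot)$, expand into disjoint sets of terms.

For (a), first regard $P_\sigma$ as a function of $t\in\mathbb R$. Its frequencies are the sums $\sum_if_{\kappa(i)}(x_i)+\sum_jg_{\ell(j)}(z_j)$. As in Lemma 1, these are almost surely distinct for distinct assignments $(\kappa,\ell)$. In a combination $\sum_\sigma c_\sigma P_\sigma$, the coefficient for $(\kappa,\ell)$ is a positive number times

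$$\sum\{c_\sigma:\ \ell(\sigma(i))\in\mathcal N_{\kappa(i)}\text{ for all }i\}.$$

Fix $\sigma$, take $\kappa$ onto $\{1,\dots,K\}$, and choose $\ell$ so that $\sigma$ appears in this sum. For $d=K$ the sum is $c_\sigma$. For $d=K+1$ it is $c_\sigma+c_{\sigma\circ(i\,i')}$, where $\kappa(i)=\kappa(i')$, and the pair $i\ne i'$ can be chosen freely. Vanishing of all these sums forces $c_\sigma\propto\operatorname{sgn}(\sigma)$. That relation does hold, because $A_t$ has rank at most $K$.

Evaluation at almost every tuple of $(\bar K+1)!$ points is injective on a given space of analytic functions of dimension at most $(\bar K+1)!$. Fubini's theorem now gives (a).

Write $e_t=A'_t-\theta A_t$. With probability at least $3/4$, all nonzero singular values of the matrices in (a)–(c) exceed a fixed constant. By Markov's inequality, with probability at least $3/4$, all of

$$|e_t(x_i,z_j)|,\qquad\|e_t(\cdot,z_j)\|,\qquad\|e_t(x_i,\cdot)\|$$

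are at most $C\delta$. Fix a grid with both properties.

*On the grid.* Let $\theta_\sigma=\prod_i\theta(x_i,z_{\sigma(i)})$. For $d\in\{K,K+1\}$ with $d>K'$, the $d\times d$ minors of $A'_t$ vanish, so

$$\sum_\sigma\operatorname{sgn}(\sigma)\theta_\sigma P_\sigma=O(\delta).$$

If $K'<K$, taking $d=K$ and using (a) gives $\theta_\sigma=O(\delta)$. This is impossible for small $\delta_0$, so $K'=K$.

Taking $d=K+1$ gives $\theta_\sigma-\theta_{\sigma'}=O(\delta)$. Comparing permutations that differ by a transposition yields

$$\theta(x_i,z_j)\theta(x_1,z_1)-\theta(x_i,z_1)\theta(x_1,z_j)=O(\delta).$$

Set $a(x)=\theta(x,z_1)$ and $b(z)=\theta(x_1,z)/\theta(x_1,z_1)$, and divide $\theta$ and $A'_t$ by $ab$. We may now assume that $\theta(\cdot,z_1)=\theta(x_1,\cdot)=1$ and that $\theta=1+O(\delta)$ on the grid. It remains to prove that $\|\theta-1\|=O(\delta)$.

*Off the grid.* Let $X$ and $Z$ denote the first $K$ grid points of each type, and let $t\in\{t_1,t_2\}$. By (b), the matrix $A'_t(X,Z)$ has a bounded inverse. The rank bound gives

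$$A'_t(x,z)=A'_t(x,Z)\,A'_t(X,Z)^{-1}A'_t(X,z), \tag{D.2}$$

and the same identity holds for $A_t$.

Fix $x$ and put $\varepsilon(x)=\delta+\max_{t,j}|e_t(x,z_j)|$. We claim that $\theta(x,z_j)=1+O\{\varepsilon(x)\}$ for all $j$. Since $\theta$ is bounded, we may assume that $\varepsilon(x)\le1$. Substituting $A'_t(X,z_j)=A_t(X,z_j)+O(\delta)$ into (D.2) gives vectors $\beta_t$, not depending on $j$, such that

$$\theta(x,z_j)A_t(x,z_j)=\beta_t^\top\chi(t,z_j)+O\{\varepsilon(x)\}. \tag{D.3}$$

Eliminate $\theta(x,z_j)$ between the equations for $t_1$ and $t_2$. Property (c) then gives

$$\beta_{t_1}\alpha(t_2,x)^\top-\alpha(t_1,x)\beta_{t_2}^\top=O\{\varepsilon(x)\}.$$

As $\alpha(t_2,x)$ has norm bounded below, $\beta_{t_1}=\lambda\alpha(t_1,x)+O\{\varepsilon(x)\}$ for a scalar $\lambda$. By (D.1) and (D.3), $\theta(x,z_j)=\lambda+O\{\varepsilon(x)\}$ for every $j$. The case $j=1$ gives $\lambda=1+O\{\varepsilon(x)\}$, which proves the claim.

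Thus $\|A'_t(\cdot,z_j)-A_t(\cdot,z_j)\|=O(\delta)$. The symmetric argument gives $\|A'_t(x_i,\cdot)-A_t(x_i,\cdot)\|=O(\delta)$. Integrating (D.2) under the product measure yields $\|A'_t-A_t\|=O(\delta)$. Hence $\|(\theta-1)A_t\|=O(\delta)$, and (D.1) completes the proof. ∎

To prove Theorem 3, apply Lemma 3 with $\theta=N/A_0$. For $K'<K$, it shows that $\inf_N\Delta_{K'}(N)\ge\delta_0-O_p(r_n)$. On the other hand, $\Delta_K(A_0)=O_p(r_n)$. Step 0 therefore selects $K$ with probability tending to one, and Lemma 3 gives

$$\|\hat A_\tau-a(x)b(z)A_\tau\|=O_p(r_n)$$

for random functions $a,b$ with values in $[1/C,C]$.

The kernel $abA_\tau$ has the form (2.3), with the same effects and with weights $av_k$ and $bw_{kl}$. In each family of functions used in Sections B and C, this change multiplies all members by a common power of $a$ or $b$. It preserves their linear relations and changes their Gram eigenvalues by bounded factors. The proofs for $R=K$ therefore apply uniformly in $a$ and $b$. ∎

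### E | Proofs of the corollaries

*Corollary 1(1).* The squared norm of $\Gamma\chi$ is a Gaussian average of the squared modulus of the Fourier transform of $\chi\,d\nu$. Hence $\Gamma$ is injective, and $\|\Gamma\|\le1$ because $\|\psi(z)\|=1$.

By (2.2), the mean of (2.6) is $\Pi_h\Gamma A_t$. Each $\alpha_k(t,\cdot)$ has bounded Hölder norm, so the bias is $O(h^s)$. The integrated variance is at most

$$\frac1n\mathrm E\frac{\Pi_h(x,x)}{\omega(x,z)^2}\le\frac{M^2}{c_0n}\int\Pi_h(x,x)\,dx\le\frac C{nh^q}.$$

This gives (2.4), uniformly over the Hölder ball.

*Corollary 1(2).* When $A_0\ge c_0$, the ratio $\Phi_t=A_t/A_0$ is Lipschitz in the effects, the weights, and the numbers $\varphi_k(t)$, in the supremum norm. The possible regression functions thus have an $\varepsilon$-net $\mathcal E$, bounded by one, with $\log|\mathcal E|\le C(\varepsilon^{-q/s}+\varepsilon^{-p/s'})$.

For $F\in\mathcal E$, the loss difference $|e^{\mathrm ity}-F|^2-|e^{\mathrm ity}-\Phi_t|^2$ is bounded. Its mean is $D_F=\mathrm E|F-\Phi_t|^2$, and its variance is at most $16D_F$. By Bernstein's inequality, with probability at least $1-e^{-u}$, all sample means are within

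$$D_F/2+C(\log|\mathcal E|+1+u)/n$$

of their expectations. The least squares choice therefore has $D_F=O_p(\varepsilon^2+n^{-1}\log|\mathcal E|+n^{-1})$. Take $\varepsilon=r_n$, and use the lower bound $\omega A_0\ge c_0^2$ on the feature density.

*Corollary 2.* Let $x=x_j$, let $z$ collect the other features, and let $T$ index the possible values of the other labels. This is a nested model in Design 2 with constant weights. Under the uniform measure on the product of the given sets, a difference of two Type 2 effects is a sum of independent terms. At least one term has no atoms, so the sum has none, and Condition 2 holds. The additive class has entropy $O(\varepsilon^{-\max_iq_i/s})$. The preceding least squares bound and Theorem 1 give the result. ∎

### F | Proof of Theorem 4

Part (1) follows from Theorem 1 and the uniform pilot bound in Section E, since all members of $\mathcal F$ agree on $B$.

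For (2), choose $u\in\mathbb R^K\setminus\{0\}$ with $u^\top W=0$. The row sums of $W$ are positive, so $u$ has entries of both signs.

Place $m\asymp h^{-q}$ disjoint cubes of side $h$ in $Q'$, with centers $x_j$. Fix a nonzero, nonnegative, smooth function $\kappa$ supported in $(-1/2,1/2)^q$. For $\theta\in\{0,1\}^m$, set

$$b_\theta(x)=ah^s\sum_j\theta_j\kappa\{(x-x_j)/h\},\qquad f_k^\theta=f_k^\circ+u_kb_\theta.$$

For a small constant $a$, every $f^\theta$ belongs to $\mathcal F$.

Condition on $x\in Q'$, on $z$, and on $T=l$, and subtract the common value $f_k^\circ(x)+g_l(z)$ from $y$. Write $W_{k|l}=W_{kl}/\sum_jW_{jl}$ and $b=b_\theta(x)$. The resulting law is $\sum_kW_{k|l}N(u_kb,1)$. Its chi-square divergence from $N(0,1)$ is

$$\sum_{j,k}W_{j|l}W_{k|l}\big(e^{u_ju_kb^2}-1\big)\le Cb^4,$$

because the term in $b^2$ is $(\sum_kW_{k|l}u_k)^2b^2=0$. The Kullback–Leibler divergence of the whole sample from the case $\theta=0$ is thus at most $Cna^4h^{4s}$. For $h\asymp n^{-1/(4s+q)}$, this is at most $C'a^4m$.

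The Varshamov–Gilbert bound gives $J\ge2^{m/8}$ vectors $\theta$ which, together with zero, are at mutual Hamming distance at least $m/8$. On $Q'$,

$$\max_kf_k^\theta-\min_kf_k^\theta=(\max_ku_k-\min_ku_k)\,b_\theta.$$

The corresponding functions are therefore separated by $2c'h^s$ in $L^2$, for some $c'>0$.

For small $a$, all divergences are at most $(\log J)/16$. Under this bound and this separation, Theorem 2.5 of Tsybakov (2009) states that every estimator has error at least $c'h^s$, under some hypothesis, with probability at least

$$\frac{\sqrt J}{1+\sqrt J}\Big(\frac78-\frac1{\sqrt{8\log J}}\Big).$$

This exceeds $1/2$ for large $n$, which proves the claim for $\max_kf_k-\min_kf_k$.

Finally, given any $\hat f$, subtract from each $\hat f_k$ its mean over $Q\setminus Q'$, where all true effects coincide. After relabeling, the recentered functions are within $Cd(\hat f,f)$ of the $f_k$ minus one common constant. Their pointwise range therefore estimates $\max_kf_k-\min_kf_k$ with error at most $C'd(\hat f,f)$. The lower bound for $d(\hat f,f)$ follows. ∎
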